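# Breakdown of the mean field limit of a linear network of neurons with $k$-wise independent interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much independence the synaptic weights of a linear Hopfield network of $N$ neurons need for the Gaussian mean field limit of Faugeras, Soret and Tanré to hold. Our weights are centered, bounded or Gaussian, of variance $\sigma^2$, invariant in law under relabeling of the neurons, and only $k$-wise independent. Set $T_N=\log N/(\sqrt2\,\sigma N^{1/k})$ and suppose that $T_N\to T_*\in(0,\infty)$. We prove that the mean field limit and propagation of chaos always hold before time $T_*$. If the initial condition is not deterministic, or if there is noise, we construct weights for which the potentials diverge after time $T_*/c_\mu$, where $c_\mu\in(0,1]$ depends only on the law $\mu$ of one weight. For Gaussian weights $c_\mu=1$, so $T_*$ is the exact worst-case breakdown time. Under the same assumptions, and for every $\mu$, the limit is guaranteed at all times if and only if $N^{1/k}=o(\log N)$.

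*AMS Subject Classification (2020):* 60B20, 60F05, 60K35, 82C44, 92B20

## 1 Introduction

We examine how far the independence hypothesis can be weakened in the mean field theory of random linear networks. The models go back to Hopfield [14]. Crisanti and Sompolinsky [6] derived their thermodynamic limit by functional integrals, and Ben Arous and Guionnet [4] treated Gaussian couplings rigorously by large deviations. Faugeras, Soret and Tanré [13] then identified the limit of the linear network for arbitrary bounded centered i.i.d. weights. They expand the solution in powers of the weight matrix, apply the method of moments to each term, and find a Gaussian process whose covariance is a modified Bessel function. O'Rourke [21] had proved a related central limit theorem for entries of functions of a random matrix, and Erdős, Krüger and Renfrew [10, 11] followed the norm of the solution over long times. Universality results for more general dynamics are due to Dembo, Lubetzky and Zeitouni [8], Dembo and Gheissari [7] and, recently, Arnese and Hu [3] and Touboul [22].

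In these works the weights, or the pairs of reciprocal weights, are independent. Yet each moment computed in [13] involves a bounded number of weights. One might therefore expect the theorem to hold whenever any $k$ weights are independent and $k\to\infty$. This is a standard guarantee for weights generated from a short random seed.

What is known in this setting concerns the spectrum. Lovett and Sodin [18] and Alon and Nussboim [1] used the trace method to show that the weight matrix has norm $O(\sqrt N)$ when $k$ is of order $\log N$. Doron, Murtagh, Vadhan and Zuckerman [9] gave lower bounds, tight up to a constant factor in $k$, for the related problem of graph sparsification. Buhai, Hsieh, Jain and Kothari [5] hid an eigenvalue from low-degree polynomials in a rotation invariant ensemble, with a reference law that is not a product measure. These results do not decide whether the limit holds for $k=o(\log N)$.

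Our main result is that $k$-wise independence guarantees the mean field limit for a definite amount of time,
$$T_N=\frac{\log N}{\sqrt2\,\sigma N^{1/k}}.$$
As an example, take Gaussian weights, $k=\lfloor\log N/\log\log N\rfloor$ and a non-deterministic initial condition. In every such network, a neuron chosen at random follows the limit of [13] before time $1/(\sqrt2\sigma)$. In some such networks, its potential at any later time is a positive power of $N$. For a fixed bounded law of the weights we locate the breakdown time up to a factor $c_\mu$. This factor is about $0.9$ for random signs and is arbitrarily close to $1$ for suitable bounded laws.

The main work is to construct an exactly $k$-wise independent matrix with a large unstable eigenvalue. We move one eigenvalue of a Gaussian matrix far away, and displace the others slightly so as to preserve somewhat more than $k$ traces. We then show that the change remains almost invisible to sums of functions of $k$ entries, even after a nonlinear randomized rounding. A duality argument of O'Donnell and Zhao [20] makes the independence exact.

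### Plan of the paper

Section 2 describes the model. Section 3 proves convergence before the critical time (Theorem 3.1). Section 4 constructs the networks that diverge (Theorem 4.1) and gives the necessary and sufficient condition on $k$ (Corollary 4.2).

## 2 Network model

The vector $V^{(N)}=(V^{1,(N)},\dots,V^{N,(N)})$ of membrane potentials solves
$$V^{(N)}(t)=V_0-\lambda\int_0^tV^{(N)}(s)\,ds+\frac{J}{\sqrt N}\int_0^tV^{(N)}(s)\,ds+\gamma B(t).\tag{2.1}$$
Here $\lambda$ and $\gamma$ are real constants, $B$ is a standard Brownian motion in $\mathbb R^N$, and $J=J^{(N)}$ is the matrix of weights. The objects $J$, $V_0$ and $B$ are independent, and probabilities refer to their joint law.

Fix a centered law $\mu$ of variance $\sigma^2>0$, either compactly supported or Gaussian, and positive integers $k=k_N$. Our hypotheses are the following.

**(H1)** The coordinates of $V_0$ are i.i.d., with a compactly supported law $\nu_0$ of second moment $\phi_0$.

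**(H2$_k$)** Every entry of $J$ has law $\mu$, and any $k$ or fewer distinct entries are independent. For every permutation $\pi$, the matrix $(J_{\pi(i),\pi(j)})$ has the law of $J$.

The last requirement can always be met by relabeling the neurons at random. It amounts to observing randomly chosen neurons.

Put
$$X=\frac{J}{\sigma\sqrt N},\qquad M(t)=V_0+\gamma\int_0^te^{\lambda s}dB(s),\qquad \mathcal If(t)=\int_0^tf(s)\,ds.$$
The solution of (2.1) is given by
$$e^{\lambda t}V^{(N)}(t)=e^{\sigma tX}V_0+\gamma\int_0^te^{\lambda s}e^{\sigma(t-s)X}dB(s)=\sum_{\ell\ge0}\sigma^\ell\,\mathcal I^\ell X^\ell M(t).\tag{2.2}$$

The mean field limit of [13, Theorems 3.1 and 4.1] is $V^{(\infty)}(t)=e^{-\lambda t}[M^1(t)+Z(t)]$. The process $Z$ is centered Gaussian and independent of $M^1$, with
$$\mathbb E[Z(s)Z(t)]=\phi_0\widetilde I_0(2\sigma\sqrt{st})+\gamma^2\int_0^{s\wedge t}e^{2\lambda r}\widetilde I_0\big(2\sigma\sqrt{(s-r)(t-r)}\big)\,dr,\tag{2.3}$$
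where $\widetilde I_0(z)=\sum_{\ell\ge1}(z/2)^{2\ell}/(\ell!)^2$.

We write $L=\log N$ and define
$$T_N=\frac{L}{\sqrt2\,\sigma N^{1/k}},\qquad c_\mu=\max\ \mathbb E\Big[g\,\frac{\xi+\xi'}{\sqrt2\,\sigma}\Big].\tag{2.4}$$
The maximum is over couplings of a standard Gaussian $g$ with a pair $(\xi,\xi')$ of law $\mu\otimes\mu$. It is attained when $\xi+\xi'$ is a nondecreasing function of $g$, and $0<c_\mu\le1$. We have $c_\mu=1$ for Gaussian laws and $c_\mu=0.898\ldots$ for symmetric signs. For a Gaussian conditioned on $[-R,R]$, $c_\mu\to1$ as $R\to\infty$.

The time $T_N$ increases with $k$. For any $T_*\in(0,\infty)$,
$$k=\frac{L}{\log\big(L/(\sqrt2\sigma T_*)\big)}+O(1)\quad\text{implies}\quad T_N\to T_*.\tag{2.5}$$
Whenever $T_N\to T_*\in(0,\infty)$, we have $k\sim L/\log L$, so $C^k=N^{o(1)}$ for every constant $C$.

Throughout, $N$ is large, and the positive constants $C,c$ do not depend on $N$ or on running indices. "With high probability" means with probability tending to $1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use the Chebyshev polynomials defined by
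$$P_j(z+z^{-1})=z^j+z^{-j},\qquad Q_j=P_j'/j\qquad(j\ge1).$$
The $Q_j$ are orthonormal for the semicircle law on $[-2,2]$.

## 3 Convergence of the particle system before the critical time

The first theorem gives the mean field limit together with propagation of chaos.

**Theorem 3.1.** *Assume (H1) and (H2$_k$).*

1. *If $0<T<\liminf T_N$, then for every $p$ the process $(V^{1,(N)},\dots,V^{p,(N)})$ converges in law in $C([0,T],\mathbb R^p)$ to $p$ independent copies of $V^{(\infty)}$.*
2. *If $T_N\to T_*\in(0,\infty)$, $T\ge T_*$ and $\varepsilon>0$, then with high probability*
$$\sup_{t\le T}|V^{1,(N)}(t)|\le N^{\frac12(T/T_*-1)+\varepsilon}.$$

The proof uses two lemmas. Let $S=(X+X^{\mathsf T})/\sqrt2$, and let $\bar X,\bar S$ be the matrices built from i.i.d. weights of law $\mu$. A polynomial of degree at most $k$ has the same expectation at $X$ and at $\bar X$. We also use the classical bounds
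$$\mathbb E\|\bar X\|^n\le C^n\quad(1\le n\le N),\qquad \mathbb P(\|\bar S\|>2+\delta)\le e^{-c(\delta)N}\quad(\delta>0).\tag{3.1}$$
They follow from the Füredi–Komlós theorem and concentration of measure [2, Sections 2.1.6, 2.3, 4.4], and from [23, Theorem 4.4.5].

The first lemma is a process version of [13, Lemma 3.3], proved by the same counting.

**Lemma 3.2.** *If $k\to\infty$, then for fixed $n,p,T$ the processes $(X^\ell M)^i$, $0\le\ell\le n$, $1\le i\le p$, converge jointly in law in $C([0,T])$ to independent processes $Y^i_\ell$. Here $Y_0^i$ has the law of $M^1$. For $\ell\ge1$, $Y_\ell^i$ is centered Gaussian with covariance $\mathbb E[M^1(s)M^1(t)]$.*

**Lemma 3.3.** *If $k=2m\to\infty$ and $N^{1/k}\to\infty$, then for every $\varepsilon>0$ we have $\|S\|\le(1+\varepsilon)N^{1/k}$ with high probability.*

*Proof of Lemma 3.2.* Consider $\mathbb E[\Phi\prod_r(X^{\ell_r}M)^{i_r}(s_r)]$, where $\ell_r\ge1$, $i_r\le p$, and $\Phi$ is a monomial in values of $M^1,\dots,M^p$. Once $k\ge\sum\ell_r$, we may take the weights i.i.d. Expand the product over families of directed paths of lengths $\ell_r$ starting at $i_r$. A family contributes only if each of its edges is used at least twice.

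Every visited vertex outside $\{1,\dots,p\}$ is the head of an edge. There are therefore at most $\frac12\sum\ell_r$ such vertices, and only the case of equality survives the normalization $N^{-\sum\ell_r/2}$. In that case every edge is used exactly twice, no edge enters $\{1,\dots,p\}$, and every other vertex has one incoming edge. The graph is thus a forest directed away from its roots. The paths come in identical pairs, and different pairs meet at most at their starting point.

A pair $\{r,r'\}$ contributes $\mathbb E[M^1(s_r)M^1(s_{r'})]$, and $\mathbb E\Phi$ factors out. This is Wick's formula for the announced limit, which is determined by its moments.

Given $J$, the increments of $(X^\ell M)^i$ are centered Gaussian. For $4\ell\le k$, their fourth moment over $[s,t]$ is therefore at most $C|t-s|^2\,\mathbb E|e_i^{\mathsf T}\bar X^\ell|^4$. With (3.1), this gives tightness. ∎

*Proof of Lemma 3.3.* We have $|P_m|\le2(1+\varepsilon/3)^m$ on a fixed neighborhood of $[-2,2]$, and $|P_m(x)|\le2(1+|x|)^m$ everywhere. By (3.1),
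$$\mathbb E\operatorname{tr}P_m(S)^2=\mathbb E\operatorname{tr}P_m(\bar S)^2\le5N(1+\varepsilon/3)^{k}.$$
If $|x|>(1+\varepsilon)N^{1/k}$, then $P_m(x)^2\ge(|x|-1)^k\ge N(1+\varepsilon/2)^k$. Markov's inequality concludes the proof. ∎

*Proof of Theorem 3.1.* Decreasing $k$ weakens (H2$_k$). By (2.5) we may therefore assume, in both parts, that $k=2m$ and $T_N\to T_*\in(0,\infty)$, with $T<T_*$ in part 1.

For $1\le\ell\le m$, the quantity $|X^\ell M(s)|^2$ has degree at most $k$ in the weights. Hence, by (3.1),
$$\mathbb E|X^\ell M(s)|^2\le C^{2\ell}N\qquad(s\le T).\tag{3.2}$$
By exchangeability of the neurons,
$$\mathbb E\sup_{t\le T}\big|\sigma^\ell\mathcal I^\ell(X^\ell M)^i(t)\big|\le\frac{(C\sigma T)^\ell}{\ell!}\qquad(1\le\ell\le m).\tag{3.3}$$

We treat all the later terms of (2.2) together. Their sum is
$$R:=\sum_{\ell\ge m}\sigma^\ell\mathcal I^\ell X^\ell M=\sigma^m\mathcal I^{m-1}F,\qquad F(t)=\int_0^te^{\sigma(t-s)X}X^mM(s)\,ds.$$
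Put $\omega=(1+\varepsilon)N^{1/k}/\sqrt2$. A solution of $\dot y=Xy$ satisfies $\frac d{ds}|y|^2=\sqrt2\,y^{\mathsf T}Sy$. On the event of Lemma 3.3 we thus have $\|e^{sX}\|\le e^{\omega s}$ for all $s\ge0$.

Since $\sup_{t\le T}|R^i(t)|\le\sigma^m(\mathcal I^{m-1}|F^i|)(T)$, Minkowski's inequality gives
$$\Big(\sum_i\sup_{t\le T}|R^i(t)|^2\Big)^{1/2}\le\sigma^m(\mathcal I^{m-1}|F|)(T)\le\sigma\,\omega^{1-m}e^{\sigma\omega T}\int_0^T|X^mM(s)|\,ds.$$
Here $\omega^{1-m}=N^{-1/2+o(1)}$ and $e^{\sigma\omega T}=N^{(1+\varepsilon)T/(2T_N)}$. By (3.2), the last integral is at most $N^{1/2+o(1)}$ with high probability. Using exchangeability again, for each fixed $i$ we obtain, with high probability,
$$\sup_{t\le T}|R^i(t)|\le N^{-\frac12+(1+\varepsilon)\frac{T}{2T_*}+o(1)}.\tag{3.4}$$

As $\varepsilon$ is arbitrary, (3.3) and (3.4) prove part 2.

If $T<T_*$, the bound (3.4) tends to $0$ for small $\varepsilon$. Lemma 3.2 and the summable bound (3.3) then show that the processes $e^{\lambda t}V^{i,(N)}(t)$, $i\le p$, converge jointly to the independent processes $\sum_{\ell\ge0}\sigma^\ell\mathcal I^\ell Y^i_\ell$. For $\ell\ge1$ the covariance of $\mathcal I^\ell Y_\ell^i$ is
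$$\frac1{(\ell!)^2}\Big[\phi_0(st)^\ell+\gamma^2\int_0^{s\wedge t}e^{2\lambda r}(s-r)^\ell(t-r)^\ell dr\Big].$$
Multiplying by $\sigma^{2\ell}$ and summing gives (2.3). ∎

**Remark 3.4** (Short seeds). One can generate $N^2$ signs that are $k$-wise independent from $O(k\log N)$ random bits [16]. Thus $O(\log^2N/\log\log N)$ bits produce a weight matrix for which randomly chosen neurons follow $V^{(\infty)}$ on every bounded time interval.

## 4 Divergence of the particle system after the critical time

### 4.1 Failure of the mean field limit

**Theorem 4.1.** *Assume (H1), and that $\nu_0$ is not a point mass or $\gamma\ne0$. Suppose that $T_N\to T_*\in(0,\infty)$. There are weights satisfying (H2$_k$) such that, for every $t>T_*/c_\mu$ and $\varepsilon>0$, with high probability*
$$|V^{1,(N)}(t)|\ge N^{\frac12(c_\mu t/T_*-1)-\varepsilon}.$$

When $\mu$ is Gaussian, Theorems 3.1 and 4.1 match. The neurons of this network converge to $V^{(\infty)}$ on $[0,T_*)$, and for $t>T_*$,
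$$\frac{\log|V^{1,(N)}(t)|}{\log N}\longrightarrow\frac12\Big(\frac t{T_*}-1\Big)\quad\text{in probability}.$$
No network satisfying (H2$_k$) breaks down earlier or has a larger exponent. Since $c_\mu$ can be arbitrarily close to $1$ for bounded laws, the constant in $T_N$ is also the best possible over the class of laws considered in [13].

**Corollary 4.2.** *Assume (H1), and that $\nu_0$ is not a point mass or $\gamma\neq0$. For each $\mu$, the following are equivalent.*

- *For all weights satisfying (H2$_k$), $V^{1,(N)}$ converges in law to $V^{(\infty)}$ on every bounded interval.*
- *$N^{1/k}=o(\log N)$.*

*Proof.* The second condition says that $T_N\to\infty$, and then Theorem 3.1 applies. Otherwise $T_N\le T_*/2$ along a subsequence, for some finite $T_*$. Choose $k'$ by (2.5) for this $T_*$. Then eventually $k'\ge k$ along the subsequence. Use the weights of Theorem 4.1 for $k'$ there, and i.i.d. weights elsewhere. ∎

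Theorem 4.1 rests on the following proposition, proved in Section 4.2.

**Proposition 4.3.** *Suppose that $N^{1/k}\to\infty$ and $N^{1/k}=O(\log N)$. Put $\theta=c_\mu N^{1/k}/\sqrt2$. There are weights satisfying (H2$_k$), and a random vector $u$ uniform on the unit sphere, such that*
$$\|X/\theta-uu^{\mathsf T}\|\to0\quad\text{in probability}.$$

*Proof of Theorem 4.1.* Take these weights, and put $\beta=\frac12(c_\mu t/T_*-1)>0$. Choose $\varepsilon_N\to0$, with $\varepsilon_N\ge1/L$, such that $\|X/\theta-uu^{\mathsf T}\|\le\varepsilon_N$ with high probability. We work on this event.

At distance at least $2\varepsilon_N$ from $\{0,1\}$, the resolvent of $X/\theta$ has norm at most $1/\varepsilon_N$. Let $\Pi$ be the spectral projection of $X$ for $\{|z|>\theta/2\}$. Integrating the resolvent on the circle of radius $1/2$ around $1$ gives $\|\Pi-uu^{\mathsf T}\|=O(\varepsilon_N)$. So $\Pi$ has rank one, and its eigenvalue $\theta'=\theta(1+o(1))$ is real. Integrating on the circle of radius $2\varepsilon_N$ around $0$ gives
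$$\|e^{sX}-e^{s\theta'}\Pi\|\le2e^{2\varepsilon_Ns\theta}\le N^{o(1)}\qquad(0\le s\le\sigma t).\tag{4.1}$$

We have
$$\sum_i(|e_i^{\mathsf T}\Pi|-|u_i|)^2\le\|\Pi-uu^{\mathsf T}\|_F^2=O(\varepsilon_N^2).$$
With high probability, only $o(N)$ coordinates satisfy $|u_i|<2\sqrt{\varepsilon_N/N}$. Hence $|e_i^{\mathsf T}\Pi|\ge(LN)^{-1/2}$ for all but $o(N)$ indices. By exchangeability, this holds for $i=1$ with high probability.

Let $a(s)$ be the first row of $e^{\sigma sX}$. Since $\sigma t\theta=c_\mu tL/(2T_N)$, (4.1) yields
$$|a(s)|\ge N^{\beta-o(1)}\qquad\text{uniformly for }t-1/L\le s\le t.$$
All rows of $\Pi$ are proportional to $u^{\mathsf T}\Pi=u^{\mathsf T}+o(1)$. So we also have $\|a(t)\|_\infty/|a(t)|\to0$ in probability.

We now use the first expression in (2.2). If $\nu_0$ is not a point mass, condition on $J$ and $B$. The Berry–Esseen theorem shows that $a(t)V_0$ falls in any given interval of length $2|a(t)|/L$ with probability at most
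$$C\big(1/L+\|a(t)\|_\infty/|a(t)|\big)=o(1).$$
If $\gamma\ne0$, condition on $J$ and $V_0$. Then $V^{1,(N)}(t)$ is Gaussian with variance at least $N^{2\beta-o(1)}$. In both cases $|V^{1,(N)}(t)|\ge N^{\beta-\varepsilon}$ with high probability. ∎

### 4.2 Construction of the weights

We may assume $\sigma=1$. Fix $\eta\in(0,1/2)$, on which the constants may now depend, and set
$$K=k+\lceil(\log L)^2\rceil,\qquad \rho=(1-\eta)N^{1/K},\qquad D=\lceil L^5\rceil.$$
The hypotheses of Proposition 4.3 give $(1-o(1))L/\log L\le k=o(L)$. Consequently:

- $N^{1/K}\sim N^{1/k}$ and $3\le\rho\le CL$;
- $N\le L^{3K/2}$ and $C^k=N^{o(1)}$;
- $(1-\eta)^K$ decays faster than any power of $L$.

Let $W$ be a GOE matrix with $\mathbb EW_{ij}^2=1+\delta_{ij}$. Write $W=\sqrt N\,O\operatorname{diag}(x_1,\dots,x_N)O^{\mathsf T}$, with $x_1\le\dots\le x_N$ and $O$ an independent Haar orthogonal matrix. Let $\bar x_i$ be the $i/N$ quantile of the semicircle law, and let
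$$\Omega=\{|x_i-\bar x_i|\le N^{-1/5}\text{ for all }i\}.$$
Eigenvalue rigidity [12] places the median of each $x_i$ within $N^{-1/2}$ of $\bar x_i$. Each $x_i$ is a $\sqrt{2/N}$-Lipschitz function of the standard Gaussian coordinates of $W$. Gaussian concentration therefore gives $\mathbb P(\Omega^c)\le e^{-\sqrt N}$.

For $j\le D$, the polynomials $P_j,Q_j,Q_j'$ are bounded by $L^C$ on $\{|x|\le2+D^{-2}\}$. It follows that on $\Omega$,
$$\Big\|\Big(\frac1N\sum_{i<N}Q_j(x_i)Q_l(x_i)\Big)_{j,l\le D}-\mathrm{Id}\Big\|\le L^CN^{-1/5}.\tag{4.2}$$

We first create a large eigenvalue without changing the first $K$ traces.

**Lemma 4.4.** *On $\Omega$ there are real numbers $x_1',\dots,x_N'$, measurable functions of $(x_i)$, such that $x'_N=\rho$, $\max_{i<N}|x_i'-x_i|\le L^C(1-\eta)^K$, and*
$$\sum_iP_j(x_i')=\sum_iP_j(x_i)\qquad(1\le j\le K).$$

*Proof.* For $y\in\mathbb R^K$ and $i<N$, put $x_i'=x_i+\sum_{l\le K}y_lQ_l(x_i)$. We must solve $G(y)=b$, where
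$$G_j(y)=\frac1{jN}\sum_{i<N}\big[P_j(x_i')-P_j(x_i)\big],\qquad b_j=\frac{P_j(x_N)-P_j(\rho)}{jN}.$$
Since $0<P_j(\rho)\le\rho^j$, we have $|b|\le CK(1-\eta)^K$. Moreover $G(0)=0$ and $\partial_lG_j=N^{-1}\sum_{i<N}Q_j(x_i')Q_l(x_i)$. By (4.2), this Jacobian is within $1/2$ of the identity on the ball $|y|\le2|b|$. So $y\mapsto y-G(y)+b$ is a contraction of that ball, and its fixed point has the required properties. ∎

Off $\Omega$ we set $x'=x$. Define
$$\widetilde W=\sqrt N\,O\operatorname{diag}(x_1',\dots,x_N')O^{\mathsf T},\qquad u=Oe_N,\qquad\Delta(f)=\mathbb Ef(\widetilde W)-\mathbb Ef(W).$$
For a function $f$ of a symmetric matrix, $\|f\|_2$ is its $L^2$ norm under the law of $W$. Let $f^\circ$ be its average under orthogonal conjugation, and call $f$ *invariant* if $f=f^\circ$. Both $W$ and $\widetilde W$ have orthogonally invariant laws, so $\Delta(f)=\Delta(f^\circ)$.

**Lemma 4.5.** *If $f$ is an invariant polynomial of degree at most $d$, where $1\le d\le D$, then $|\Delta(f)|\le L^{Cd}\|f\|_2$.*

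*Proof.* Put $\tau_j=\sum_iP_j(x_i)$. Since $d\le N$, $f$ is in a unique way a polynomial in $\tau_1,\dots,\tau_d$. Its weighted degree is at most $d$ when $\tau_j$ has weight $j$. Write $\partial_j=\partial/\partial\tau_j$.

Let $\nabla$ be the gradient in the standard Gaussian coordinates of $W$. By (4.2), on $\Omega$,
$$|\nabla f|^2=\frac2N\sum_i\Big(\sum_jj\,Q_j(x_i)\,\partial_jf\Big)^2\ge\sum_j(\partial_jf)^2.$$
A polynomial $h$ of degree at most $d$ in standard Gaussian variables satisfies $\mathbb E|\nabla h|^2\le d\|h\|_2^2$ and $\|h\|_4\le3^{d/2}\|h\|_2$ [15]. Splitting according to $\Omega$ gives
$$\|\partial_jf\|_2^2\le d\|f\|_2^2+3^d\,\mathbb P(\Omega^c)^{1/2}\|\partial_jf\|_2^2.$$
Hence $\|\partial_jf\|_2\le\sqrt{2d}\,\|f\|_2$. This can be iterated, because $\partial_jf$ is again an invariant polynomial of degree at most $d$.

Passing from $W$ to $\widetilde W$ leaves $\tau_j$ unchanged for $j\le K$. For $j>K$ it changes $\tau_j$ by at most $2N\rho^j\le L^{3j}$. Taylor's formula in the variables $\tau_j$ now gives
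$$|\Delta(f)|\le\sum_{\alpha:\ \sum j\alpha_j\le d}L^{3\sum j\alpha_j}\,\|\partial^\alpha f\|_2\le2^dL^{3d}(2d)^{d/2}\|f\|_2.\qquad∎$$

For a homogeneous polynomial $f$, let ${:}f{:}=e^{-\nabla^2/2}f$ be its Wick ordering [15]. This operation is linear and commutes with $f\mapsto f^\circ$.

Consider a Wick monomial $f={:}W_{e_1}\cdots W_{e_d}{:}$, where the $e_r$ are pairs of indices. The inner product of two Wick products is the permanent of the covariances of their factors. So, with $U$ an independent Haar orthogonal matrix,
$$\|f^\circ\|_2^2=\langle f,f^\circ\rangle=\mathbb E_U\operatorname{perm}\Big(\operatorname{Cov}_W\big(W_{e_r},(UWU^{\mathsf T})_{e_s}\big)\Big)_{r,s\le d}\le d!\,(4d/N)^d.$$
The inequality is Hölder's: each covariance is a sum of two products of two entries of $U$, and $\mathbb EU_{11}^{2d}\le(2d/N)^d$. Lemma 4.5 yields
$$|\Delta({:}W_{e_1}\cdots W_{e_d}{:})|\le L^{Cd}N^{-d/2}\qquad(1\le d\le D).\tag{4.3}$$

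The next lemma is the central step. Functions of $k$ entries have components of degree much larger than $K$, and we must show that these hardly see the new eigenvalue. We use expansions in graph polynomials, which are standard for invariant ensembles; see for example [17].

**Lemma 4.6.** *Let $1\le d\le D$. Let $f$ be a linear combination of Wick monomials of degree $d$ in the off-diagonal entries, each involving at most $k$ distinct entries. Then $|\Delta(f)|\le N^{-2}\|f\|_2$.*

*Proof.* For a multigraph $\Gamma$, let
$$\hom_\Gamma=\sum_\iota\prod_{\{a,b\}\in E(\Gamma)}W_{\iota(a)\iota(b)},$$
where $\iota$ ranges over the maps from the vertices to $\{1,\dots,N\}$. Let $\operatorname{inj}_\Gamma$ be the same sum over injective maps. Edges are counted with multiplicity unless we call them distinct.

Averaging $f$ under conjugation by signed permutation matrices preserves $\Delta(f)$ and does not increase $\|f\|_2$. So we may assume
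$$f=\sum_\Gamma a_\Gamma\,{:}\operatorname{inj}_\Gamma{:}.$$
The sum is over isomorphism classes of loopless multigraphs with $d$ edges, at most $k$ distinct edges, and all degrees even and positive. There are at most $(2d)^{2d}$ classes, and each has $v\le\min(d,2k)$ vertices.

The terms of the sum are orthogonal, and $\|{:}\operatorname{inj}_\Gamma{:}\|_2^2\ge N(N-1)\cdots(N-v+1)$. Hence $|a_\Gamma|\le2N^{-v/2}\|f\|_2$.

Möbius inversion expresses $\operatorname{inj}_\Gamma$ as a combination of the $\hom_{\Gamma'}$, where $\Gamma'$ is obtained by identifying vertices of $\Gamma$. The absolute values of the coefficients sum to $v!$. Each $\Gamma'$ has $d$ edges, possibly loops, of which at most $k$ are distinct. Its degrees are even and it has $v'\le v$ vertices. By (4.3),
$$|a_\Gamma\,\Delta({:}\hom_{\Gamma'}{:})|\le L^{Cd}N^{v'-v/2-d/2}\|f\|_2\le L^{Cd}N^{-(d-v')/2}\|f\|_2.\tag{4.4}$$
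Clearly $d-v'\ge d-2k$. We claim that also
$$\Delta({:}\hom_{\Gamma'}{:})\ne0\quad\Longrightarrow\quad d-v'\ge(K-k)/2.\tag{4.5}$$

Let $n$ be the number of components of $\Gamma'$ that consist of two vertices joined by a double edge. Then $\hom_{\Gamma'}=(\operatorname{tr}W^2)^nh$, with $h$ homogeneous of degree $d-2n$.

*Case 1: $d-2n\le K$.* Consider the span of the polynomials $(\operatorname{tr}W^2)^ah'$, with $a\ge0$ and $h'$ invariant and homogeneous of degree at most $K$. It contains $\hom_{\Gamma'}^\circ$. Since $\operatorname{tr}W^2$ is twice the squared norm of the Gaussian coordinates, Euler's identity shows that this span is stable under $\nabla^2$. So it also contains $({:}\hom_{\Gamma'}{:})^\circ$. Its elements are functions of $\tau_1,\dots,\tau_K$, so $\Delta$ vanishes on it.

*Case 2: $d-2n>K$.* The $n$ double edges contribute $0$ to $d-v'$. Take any other component, with $v_0$ vertices, $d_0$ edges and $s_0$ distinct edges.

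- If its distinct edges contain a loop or a cycle, then $v_0\le s_0$.
- Otherwise they form a tree and $v_0=s_0+1$. Removing leaves one at a time shows that all multiplicities are even. The component is not a single double edge, so $d_0-s_0\ge2$.

In both situations $d_0-v_0\ge(d_0-s_0)/2$. Summing over the components proves (4.5).

Combining these bounds,
$$|\Delta(f)|\le L^{Cd}N^{-\frac12\max\{d-2k,\ (K-k)/2\}}\|f\|_2.$$
If $d\le4k$, the factor on the right is at most $N^{C\log L-(\log L)^2/4}$. If $d>4k$, it is at most $(L^CN^{-1/4})^d$. Both are smaller than $N^{-2}$. ∎

We now turn each entry of $\widetilde W$ into a pair of weights, through a label taking finitely many values. Below, $g$ is a standard Gaussian variable.

**Lemma 4.7.** *There are an integer $q$, nonnegative trigonometric polynomials $p_1,\dots,p_q$ with a common period, and probability measures $\kappa_1,\dots,\kappa_q$ on $\mathbb R^2$, symmetric in the two coordinates, such that*
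$$\sum_rp_r=1,\qquad\mathbb Ep_r(g)=\frac1q,\qquad\frac1q\sum_r\kappa_r=\mu\otimes\mu.$$
*They can be chosen so that $\varphi(x)=\sum_rp_r(x)\int\xi\,\kappa_r(d\xi,d\xi')$ satisfies $|\mathbb E\varphi'(g)-c_\mu/\sqrt2|\le\eta$.*

*Proof.* Take an optimal coupling in (2.4), and exchange $\xi$ and $\xi'$ with probability $1/2$. Then $\mathbb E[g\xi]=c_\mu/\sqrt2$. Cut $\mathbb R$ into $q$ intervals of equal Gaussian measure, and let $\kappa_r$ be the law of $(\xi,\xi')$ given that $g$ lies in the $r$-th interval. With the indicators of these intervals in place of the $p_r$, the quantity $\mathbb E[g\varphi(g)]$ tends to $\mathbb E[g\xi]$ as $q\to\infty$. Fix $q$ so that the error is less than $\eta/2$.

Restrict the indicators to a large interval, extend them periodically, and take Fejér means. This gives nonnegative trigonometric polynomials $\tilde p_r$ with sum $1$, as close as we wish to the indicators in Gaussian $L^2$. Set
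$$p_r=(1-\varepsilon)\tilde p_r+\frac1q-(1-\varepsilon)\mathbb E\tilde p_r(g).$$
Choose $\varepsilon$ small and then the approximation fine enough. The $p_r$ are then nonnegative and $|\mathbb E[g\varphi(g)]-c_\mu/\sqrt2|\le\eta$. Finally $\mathbb E[g\varphi(g)]=\mathbb E\varphi'(g)$. ∎

Given a symmetric matrix $w$, draw independent labels $A_{ij}\in\{1,\dots,q\}$, $i<j$, with $\mathbb P(A_{ij}=r)=p_r(w_{ij})$. For $w=W$, the labels have the uniform product law $\mathsf U$. Let $\mathsf P$ be their law for $w=\widetilde W$.

**Lemma 4.8.** *There are $\delta=\delta_N\to0$ and a probability measure $\mathsf P'$ such that any $k$ labels are independent and uniform under $(\mathsf P+\delta\mathsf P')/(1+\delta)$.*

*Proof.* Let $\mathcal F$ be the span of the real functions of at most $k$ labels. Take $F\in\mathcal F$ with $\|F\|_{L^2(\mathsf U)}=1$, and let $f(w)$ be its expectation given $w$. Then $\|f\|_2\le1$ and $\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf U}F=\Delta(f)$.

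Let $f=\sum_df_d$ be the Hermite expansion of $f$, grouped by degree. Lemma 4.6 gives $|\Delta(f_d)|\le N^{-2}$ for $1\le d\le D$. We must bound the terms with $d>D$.

The expansion of $F$ in the characters of a product of copies of $\mathbb Z/q\mathbb Z$ has at most $(qN^2)^k$ terms, with coefficients bounded by $1$. Since the $p_r$ are trigonometric polynomials,
$$f(w)=\sum_\zeta b_\zeta e^{\mathrm i\langle\zeta,w\rangle},\qquad\sum_\zeta|b_\zeta|\le(CN^2)^k.$$
Here $\langle\zeta,w\rangle=\sum_{i<j}\zeta_{ij}w_{ij}$, and each $\zeta$ has at most $k$ nonzero coordinates, all bounded by $C$. Each exponential has the pointwise convergent Hermite expansion
$$e^{\mathrm i\langle\zeta,w\rangle}=e^{-|\zeta|^2/2}\sum_{d\ge0}\frac{\mathrm i^d}{d!}\,\mathbb E_g\big(\langle\zeta,w\rangle+\mathrm i|\zeta|g\big)^d.$$

For $i\ne j$ we have $(\mathbb E|\widetilde W_{ij}|^d)^{1/d}\le CL\sqrt d$. Indeed, off $\Omega$ we have $\widetilde W=W$. On $\Omega$ we have $\max_l|x_l'|\le CL$, and given the $i$-th row of $O$, its $j$-th row is uniform on the unit sphere of a hyperplane. Therefore, for $d>D$,
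$$\mathbb E|f_d(\widetilde W)|\le(CN^2)^k\,\frac{(CkL\sqrt d)^d}{d!}\le(CN^2)^k2^{-d}.$$
These bounds sum to less than $N^{-2}$, and $\mathbb Ef_d(W)=0$. We have proved that
$$|\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf U}F|\le N^{-1}\|F\|_{L^2(\mathsf U)}\qquad(F\in\mathcal F).$$

The rest is the argument of [20, Theorem 1.1], for a finite alphabet. Hypercontractivity gives $\|F\|_{L^2(\mathsf U)}\le C^k\|F\|_{L^1(\mathsf U)}$ on $\mathcal F$, with $C$ depending only on $q$ [19, Section 10.3]. Put $\delta=C^k/N$, which tends to $0$. By the Hahn–Banach theorem there is a function $\psi$ with $|\psi|\le\delta$ and
$$\mathbb E_{\mathsf U}[\psi F]=\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf U}F\qquad(F\in\mathcal F).$$
In particular $\mathbb E_{\mathsf U}\psi=0$, so $\mathsf P'=(1-\psi/\delta)\mathsf U$ is a probability measure. The mixture $(\mathsf P+\delta\mathsf P')/(1+\delta)$ agrees with $\mathsf U$ on $\mathcal F$. ∎

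*Proof of Proposition 4.3.* We define the weights in three steps.

1. Toss an independent coin. With probability $1/(1+\delta)$ draw the labels from $\widetilde W$, and otherwise draw them from $\mathsf P'$.
2. Given the labels, draw the pairs $(J_{ij},J_{ji})$, $i<j$, independently with laws $\kappa_{A_{ij}}$. Draw the diagonal entries independently from $\mu$.
3. Relabel the neurons, and the coordinates of $u$, by an independent uniform permutation.

By Lemmas 4.7 and 4.8, any $k$ pairs are independent with law $\mu\otimes\mu$. So (H2$_k$) holds exactly.

It remains to show that the large eigenvalue survives. We may ignore step 3 and assume that $\Omega$ holds and that the labels come from $\widetilde W$. The estimates below hold with high probability. We write $h[w]$ for the matrix with entries $h(w_{ij})$, and $\mathbf 1$ for the vector of ones.

Given $\widetilde W$, each strictly triangular part of $J-\varphi[\widetilde W]$ has independent centered entries. They are uniformly sub-Gaussian, because $\kappa_r\le q\,\mu\otimes\mu$. Such a matrix has norm $O(\sqrt N)$ with high probability [23, Theorem 4.4.5]. The diagonal is negligible, so
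$$\|J-\varphi[\widetilde W]\|\le C\sqrt N.\tag{4.6}$$

Put $W^0=\widetilde W-\sqrt N\rho\,uu^{\mathsf T}$. By Lemma 4.4, $\|W^0\|\le3\sqrt N$ and $\|W^0-W\|_F=o(N)$. Let $h$ be $\varphi$ or $\varphi'$, both bounded and Lipschitz, and let $m_h$ be the expectation of $h(W^0_{12})$ given $(x_i)$.

Condition on $(x_i)$. Changing the sign of a column of $O$ does not affect $W^0$, so we may take $O\in SO(N)$. For unit vectors $y,z$, the map $O\mapsto y^{\mathsf T}h[W^0]z$ is $C\sqrt N$-Lipschitz for the Frobenius norm. By concentration on $SO(N)$ [2, Theorem 4.4.27], it deviates from its mean by $s\sqrt N$ with probability at most $2e^{-cNs^2}$. A union bound over two $1/4$-nets of size $9^N$, with $s$ a large constant, gives
$$\|h[W^0]-m_h\mathbf 1\mathbf 1^{\mathsf T}\|\le C\sqrt N.\tag{4.7}$$
In particular, by the law of large numbers,
$$m_{\varphi'}=N^{-2}\sum_{i,j}\varphi'(W^0_{ij})+o(1)=N^{-2}\sum_{i,j}\varphi'(W_{ij})+o(1)=\mathbb E\varphi'(g)+o(1).$$

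Taylor's formula gives
$$\varphi[\widetilde W]=\varphi[W^0]+\sqrt N\rho\operatorname{diag}(u)\,\varphi'[W^0]\operatorname{diag}(u)+E,\qquad|E_{ij}|\le CN\rho^2u_i^2u_j^2.$$
Since $\|u\|_\infty^2\le CL/N$, we have $\|E\|\le CL^3$. With (4.6) and (4.7), we obtain
$$\big\|X-m_{\varphi'}\rho\,uu^{\mathsf T}-N^{-1/2}m_\varphi\mathbf 1\mathbf 1^{\mathsf T}\big\|\le C.$$

To bound $m_\varphi$, evaluate the quadratic form of this matrix at $\mathbf 1/\sqrt N$. By pairwise independence, $\mathbf 1^{\mathsf T}X\mathbf 1/N$ is centered with variance $1/N$. Also $\rho\langle u,\mathbf 1\rangle^2/N\to0$ in probability. Hence $\sqrt N|m_\varphi|\le C$, and so $\|X-m_{\varphi'}\rho\,uu^{\mathsf T}\|\le C$.

Recall that $\theta\to\infty$, that $\rho\sim(1-\eta)N^{1/k}$, and that $|m_{\varphi'}-c_\mu/\sqrt2|\le\eta+o(1)$. Thus, with high probability,
$$\|X/\theta-uu^{\mathsf T}\|\le3\eta/c_\mu.$$
This holds for each fixed $\eta$. Letting $\eta=\eta_N$ tend to $0$ slowly enough completes the proof. ∎

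We close with three remarks on the scope of these results.

**Remark 4.9** (Termwise convergence is not enough). The networks of Theorem 4.1 satisfy Lemma 3.2, so every term of the series (2.2) has the limit found in [13]. The sum nevertheless diverges. Passing from the terms to the series therefore needs an estimate uniform in $\ell$, which for i.i.d. weights comes from the bound on the norm of the matrix.

**Remark 4.10** (A bounded spectrum is not necessary). Suppose that $N^{1/k}\to\infty$ and $N^{1/k}=o(\log N)$. The matrix $X$ of Proposition 4.3 has a real eigenvalue tending to $+\infty$. By Theorem 3.1, the network still follows the mean field limit on every bounded interval.

**Remark 4.11** (Non-Gaussian laws). For a fixed bounded law $\mu$, we have placed the worst-case breakdown time in $[T_*,T_*/c_\mu]$. We do not know whether it always equals $T_*$. This gap does not affect Corollary 4.2.

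## References

1. N. Alon, A. Nussboim. $k$-wise independent random graphs. arXiv:0804.1268.
2. G. W. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
3. M. Arnese, K. Hu. Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234.
4. G. Ben Arous, A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields* 102 (1995).
5. R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.
6. A. Crisanti, H. Sompolinsky. Dynamics of spin systems with randomly asymmetric bonds: Langevin dynamics and a spherical model. *Phys. Rev. A* 36 (1987).
7. A. Dembo, R. Gheissari. Diffusions interacting through a random matrix: universality via stochastic Taylor expansion. *Probab. Theory Related Fields* 180 (2021).
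8. A. Dembo, E. Lubetzky, O. Zeitouni. Universality for Langevin-like spin glass dynamics. *Ann. Appl. Probab.* 31 (2021).
9. D. Doron, J. Murtagh, S. Vadhan, D. Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237.
10. L. Erdős, T. Krüger, D. Renfrew. Power law decay for systems of randomly coupled differential equations. arXiv:1708.01546.
11. L. Erdős, T. Krüger, D. Renfrew. Randomly coupled differential equations with elliptic correlations. arXiv:1908.05178.
12. L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229 (2012).
13. O. Faugeras, É. Soret, E. Tanré. Asymptotic behavior of a network of neurons with random linear interactions. arXiv preprint, 2020.
14. J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* 79 (1982).
15. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
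16. A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2 (1974).
17. D. Kunisky, C. Moore, A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.
18. S. Lovett, S. Sodin. Almost Euclidean sections of the $N$-dimensional cross-polytope using $O(N)$ random bits. arXiv:math/0701102.
19. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
20. R. O'Donnell, Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569.
21. S. O'Rourke. Fluctuations of matrix entries of analytic functions of non-Hermitian random matrices. arXiv:1110.4323.
22. J. Touboul. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.
23. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
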